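# How Many Discoveries Can Reweighted L1-Minimization Remove? A Sharp $\ell_1$–$\ell_0$ Comparison for Every Dictionary

Claude

*Autonomous unpublished manuscript*

*Abstract*—Reweighting was introduced to make $\ell_1$ solutions sparser, while in sparse subspace clustering (SSC) it has been proposed as a way to find more neighbors. We determine how far it can reduce the number of discoveries, with no assumption on the dictionary. Take any $p$ columns, any penalty level $\lambda$, and an isotropic Gaussian response. Let $k$ be the least number of columns in a fit whose residual has correlation at most $\lambda$ with every column. We prove that, with probability at least $1-1/(6p)$, the ordinary LASSO selects
$$O\!\left(k\,\frac{\ell^2}{\log \ell}\right)\ \text{columns},\qquad \ell=3+\log(p/k).$$
This order is optimal for all $k$ and $p$, and a weighted LASSO with data-dependent weights attains the full gap. Weights chosen without looking at the response gain at most one logarithmic factor in expectation. For noisy SSC we obtain an exponential bound on the probability of few discoveries. It holds for arbitrary positions of the other points, simultaneously for all rules that lower weights.

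*Index Terms*—Sparse subspace clustering, weighted LASSO, reweighted $\ell_1$-minimization, sparse approximation, discovery rate, Gaussian measure of polyhedra.

## I. INTRODUCTION

### A. Overview

SSC [2] groups points $y_1,\dots,y_N\in\mathbb R^n$ lying near a union of subspaces by regressing each point on the others. Put $p=N-1$, $y=y_N$ and $Y=[y_1\cdots y_p]$. The weighted LASSO is

$$\min_{c\in\mathbb R^p}\ \lambda\sum_{j=1}^p w_j|c_j|+\frac12\|y-Yc\|^2, \tag{1.1}$$

and $w_j\equiv1$ gives the ordinary LASSO. An index with $c_j\ne0$ is a *discovery*. It is true if $y_j$ comes from the subspace of $y$, and false otherwise.

Building on the two-step method of [3], Wu, Huang, Yang and Liu [1] compute a preliminary representation $\tilde c$ and solve (1.1) with

$$w_j=\frac{\varepsilon}{|\tilde c_j|+\varepsilon}\le 1 . \tag{1.2}$$

Too few discoveries fragment the similarity graph, so they bound the probability of this event. They also ask about other weighting rules, and about rules that order the points and pool information across regressions.

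### B. Research Motivation

Lowering weights has two opposing effects. It makes coefficients cheaper, which is why [1] expects more discoveries. It also lets a few favored columns replace many others, which is why reweighting is used to increase sparsity [4]. A guarantee of many discoveries must limit the second effect.

One quantity limits it for all rules at once. Define

$$K_0(y)=\min\{\|c\|_0:\ \|Y^T(y-Yc)\|_\infty\le\lambda\}. \tag{1.3}$$

This is the value of the discrete Dantzig selector [5]. Every minimizer of (1.1) with $w_j\le1$ is feasible in (1.3), however the weights were obtained. So is every stationary point for a separable penalty with slopes at most $\lambda$, such as SCAD or MCP. So is the output of a greedy method that stops when all correlations are at most $\lambda$.

For a worst-case response, the LASSO can be far denser than $K_0$. Take the columns $e_0,e_1,\dots,e_d$ and the normalization of $e_0+\eta\sum_{i\ge1}e_i$, where $0<\eta<1/d$. For $y=2\lambda\sum_{i\ge1}e_i$, the LASSO selects $d$ columns, while $K_0(y)\le2$.

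In the semi-random model of SSC, however, the signal is isotropic in its subspace. We ask whether randomness of the response alone excludes such gaps.

### C. Paper Contribution

*I. Comparison for Every Dictionary:* For an isotropic Gaussian response, the LASSO is within a factor $O(\log^2p/\log\log p)$ of $K_0$ with high probability. Both problems use the same $\lambda$. There is no condition on coherence, eigenvalues, column norms or dimension. The factor is constant when $K_0$ is proportional to $p$.

*II. Matching Data Sets:* We construct unit-norm dictionaries that attain the bound at every sparsity level. On them, data-dependent weights achieve a reduction that no fixed weights can achieve.

*III. Neighbor Recovery:* We bound the probability of fewer than $k_t$ true and at most $k_f$ false discoveries in noisy SSC. The bound covers (1.2), its iterations, and every ordering or pooling rule with weights at most one.

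### D. Connection to Existing Works

The closest result is [1, Theorem 3.2(a)]. Its proof requires linearly independent columns and obtains its constants by compactness. It also treats the weights as constants, although (1.2) makes them depend on $y$. For uniformly sampled clusters and the unweighted LASSO, [3, Theorem 3.2] gives order $d/\log\rho$ true discoveries at sampling density $\rho$. In that special case it has a better logarithmic factor than our general bound.

Sparse approximation is hard in the worst case, even approximately [6], [7]. Existing sparsity guarantees for $\ell_1$ methods use random matrices [8], [10] or eigenvalue conditions [9]. For arbitrary designs, Stein's formula expresses the mean size of the LASSO model [11], and its second-order version bounds the variance [12]. These results do not compare the LASSO with the sparsest feasible fit. Examples in which more regularization gives more degrees of freedom appear in [13], and degrees of freedom with adaptive weights are studied in [14]. We know of no earlier polylogarithmic comparison with (1.3) that holds for every dictionary.

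Several ingredients have precedents. Lemma 2.1 is a Steiner-type change of variables, related to the formulas for cones in [15]. Integration along normal rays is the idea behind Nazarov's bound on the Gaussian surface area of polytopes [16]. The vertex count in Lemma 5.2 follows the pattern of sample compression arguments [17]. The new step is a differential inequality for the distance to a shrinking polyhedron, conditioned on a rare event. It produces the factor $\log\log p$.

Section II develops the geometry, and Section III states the results. Section IV constructs the extremal data sets. Section V contains the main proofs, and Section VI concludes. Shorter derivations are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $C,c,C_0$ are positive absolute constants. For a subspace $F$, we write $P_F$ for the orthogonal projection and $\gamma_F$ for the standard Gaussian measure on $F$.

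## II. DUAL OF THE LASSO AND ITS GEOMETRY

### A. Dual Problem

A vector $c$ minimizes (1.1) exactly when its residual $z=y-Yc$ satisfies

$$|\langle y_j,z\rangle|\le\lambda w_j\ \text{ for all } j,\qquad \langle y_j,z\rangle=\lambda w_j\operatorname{sign}c_j\ \text{ if } c_j\neq0. \tag{2.1}$$

All minimizers have the same residual. It is the projection of $y$ onto the polyhedron defined by the inequalities in (2.1) [1], [11].

We therefore consider a Euclidean space $E$ and a *$p$-slab polyhedron*

$$\mathcal P=\{z\in E:\ |\langle v_j,z\rangle|\le1,\ 1\le j\le p\}. \tag{2.2}$$

Zero or repeated vectors $v_j$ are allowed. The LASSO has $v_j=y_j/\lambda$.

For $y\in E$, let $z$ be its projection onto $\mathcal P$ and put $u=y-z$. Let $L(y)$ be the span of those $v_j$ with $|\langle v_j,z\rangle|=1$, and define

$$K_1(y)=\dim L(y). \tag{2.3}$$

We have $u\in L(y)$. Also $\langle z,u\rangle\ge0$, because $0\in\mathcal P$.

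### B. Geometry of the Cells

The space $E$ is partitioned into cells $\operatorname{relint}\Phi+\mathcal N(\Phi)$, where $\Phi$ ranges over the faces of $\mathcal P$ and $\mathcal N(\Phi)$ is the normal cone. On each cell, $L(y)$ is a fixed space $L$, and $u$ is an affine function of $y$ with linear part $P_L$.

This explains why $K_1$ counts discoveries. By Carathéodory's theorem, some LASSO minimizer uses linearly independent columns. Any such minimizer has at most $K_1(y)$ nonzero entries. For almost every $y$ it has exactly $K_1(y)$, since $u$ avoids the finitely many proper subspaces of $L$ spanned by columns. In particular $K_0\le K_1$, and $K_1$ is almost surely the support size whenever the minimizer is unique.

Let $g$ be standard Gaussian in $E$. The map $y\mapsto u$ is Lipschitz with divergence $K_1$, so Stein's formula gives, as in [11],

$$\mathbb E K_1(g)=\mathbb E\langle g,u\rangle. \tag{2.4}$$

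We also need a tail version.

***Lemma 2.1:*** For every $x\ge0$,

$$\Pr\{K_1(g)>3\langle g,u\rangle+2x\}\le e^{-x}. \tag{2.5}$$

*[Proof]:* See Appendix A. □

### C. Impact of Shrinking the Polyhedron

Let $z_t$ be the projection of $y$ onto $e^{-t}\mathcal P$. Set

$$u_t=y-z_t,\qquad \rho_t=\|u_t\|,\qquad H_t=\langle y,u_t\rangle/\rho_t,$$

with $H_t=0$ when $\rho_t=0$.

***Lemma 2.2:*** For every $y\in E$, the following hold.

(a) The function $t\mapsto\rho_t$ is locally Lipschitz, and $\rho_t'\le H_t$ for almost every $t$.

(b) For $0<s\le1$, we have $s\langle y,u_0\rangle\le\rho_s^2$.

*[Proof]:* See Appendix B. □

## III. THEORETICAL RESULTS

### A. Recovery Rate Analysis

For $1\le k\le p$, put

$$\ell_k=3+\log(p/k),\qquad \Psi(k)=\frac{k\,\ell_k^2}{\log\ell_k},\qquad \Psi(0)=0. \tag{3.1}$$

Differentiation shows that $k\ell_k$ and $\Psi(k)$ are increasing on $[1,p]$.

The central estimate says that one large section of the polyhedron limits the number of discoveries.

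***Proposition 3.1:*** Let $\mathcal P\subset E$ be a $p$-slab polyhedron, let $q\ge1$, and let $\ell\ge3+\max\{0,\log(p/q)\}$. Suppose that a subspace $F\subset E$ has codimension at most $q$ and satisfies $\gamma_F(\mathcal P\cap F)\ge e^{-q}$. Then

$$\mathbb EK_1(g)\le \frac{Cq\ell}{\log\ell},\qquad \Pr\left\{K_1(g)>\frac{Cq\ell}{\log\ell}\right\}\le2e^{-q}. \tag{3.2}$$

*[Proof]:* See Section V-A. □

The main theorem follows from this estimate and the construction in Section IV.

***Theorem 3.2:***

*(a) (Every dictionary)* Let $Y\in\mathbb R^{n\times p}$ and $\lambda>0$ be arbitrary. Let $y$ be a centered isotropic Gaussian vector in a subspace containing the columns of $Y$. With probability at least $1-1/(6p)$,

$$K_0(y)\le K_1(y)\le C\,\Psi(K_0(y)). \tag{3.3}$$

*(b) (Optimality)* For all integers $k\ge1$ and $p\ge C_0k$, there are $p$ unit-norm columns and a level $\lambda$ with the following property. For a standard Gaussian response, with probability at least $3/4$:

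- every LASSO minimizer has at least $c\,\Psi(k)$ nonzero entries;
- for some weights $w_j\in(0,1]$ depending on the response, every minimizer of (1.1) has at most $k$ nonzero entries.

*[Proof]:* See Section V-B. □

When $p<C_0k$, the value $\Psi(k)$ has order $k$, so (3.3) is optimal in that range as well.

We now return to noisy SSC, under the following assumption.

*Assumption 1:* The response is $y_N=x_N+e_N$. The vector $x_N$ is uniform on the unit sphere of a $d$-dimensional subspace $\mathcal S$, and is independent of $(Y,e_N)$.

We condition on $Y$ and $e_N$, which are otherwise arbitrary. Fix $\lambda>0$ and an index set $J$, for example the true neighbors of $y_N$. Let $\kappa$ be the mean of $K_1$ for the ordinary LASSO with columns $\{P_{\mathcal S}y_j\}_{j\in J}$, level $\lambda$, and response $g/\sqrt d$. Here $g$ is standard Gaussian in $\mathcal S$.

***Theorem 3.3 (Many discoveries under every weighting rule):*** Under Assumption 1, let $k$ be an integer with $1\le k\le p$ and $\kappa>C\,\Psi(k)$. Then

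$$\Pr\{K_0(y_N)\le k\}\le e^{-k\ell_k}. \tag{3.4}$$

In particular, solve (1.1) with any weights $w_j\in(0,1]$, which may depend on all the data. If $k=k_t+k_f-1$, the sets $\mathcal T$ and $\mathcal F$ of true and false discoveries satisfy

$$\Pr\{|\mathcal T|<k_t,\ |\mathcal F|\le k_f\}\le\left(\frac{k}{e^3p}\right)^{k}. \tag{3.5}$$

*[Proof]:* See Section V-C. □

Fixed weights obey a stronger bound.

***Proposition 3.4:*** In the setting of Theorem 3.2(a), let $\mu=\mathbb EK_1>0$. Fix weights $w_j\in(0,1]$, and let $K_1^w$ be the count (2.3) for (1.1). Then

$$\mathbb EK_1^w\ge\frac{\mu}{16+4\log(p/\mu)}. \tag{3.6}$$

*[Proof]:* See Appendix C. □

### B. Discussions

1. Theorem 3.2 determines the approximation ratio of the LASSO for (1.3), with a worst-case dictionary and a random response. Even exhaustive search improves the LASSO's sparsity by at most $O(\log^2p/\log\log p)$.

2. The dependence of the weights on the response matters. On the data sets of Theorem 3.2(b), every fixed choice of weights gives at least order $k\ell_k/\log\ell_k$ discoveries on average, by (3.6). Data-dependent weights give at most $k$ with probability at least $3/4$.

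3. The event in (3.4) does not refer to an algorithm. Thus it also covers a data-driven penalty level, as used in [1] and [3], whenever that level is at most $\lambda$.

4. The number $\kappa$ is easy to bound. Let $A$ have columns $a_j=P_{\mathcal S}y_j$, $j\in J$. Feasibility of the residual and (2.4) give
$$\kappa\ge\mathbb E\|u\|^2\ge\|A\|_{\rm op}^{-2}\sum_{j\in J}\mathbb E\big(|\langle a_j,g\rangle|-\lambda\sqrt d\big)_+^2 .$$
Suppose that $\|a_j\|\ge1/2$, that $\lambda\le1/\sqrt d$, and that $\|A\|_{\rm op}^2=O(|J|/d)$. Then $\kappa$ has order $d$. If also $p=O(d)$, every rule makes order $d$ discoveries, except with probability exponentially small in $d$.

5. The results concern the total number of discoveries and do not by themselves exclude false ones. The weights in Theorem 3.2(b) are described in Section IV. We do not claim that the particular rule (1.2) attains the gap.

## IV. EXTREMAL DATA SETS

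We build a dictionary in which all constraints share a small block of coordinates. A single column can remove most of the response in that block, which relaxes every constraint at once. The LASSO instead corrects many other coordinates one by one.

### A. Construction

Let $m$ be a large integer. Let $V=-V$ be a $1/8$-net of the unit sphere of $\mathbb R^m$, with $|V|\le2\cdot17^m$. The norm $\|a\|_V=\max_{v\in V}\langle v,a\rangle$ satisfies $\frac78\|a\|\le\|a\|_V\le\|a\|$. Set

$$M=\lceil e^{4m}\rceil,\qquad D=\left\lfloor\frac{m^2}{20\log m}\right\rfloor .$$

Define $t$ by $M\Pr\{|G|>t\}=D$, where $G$ is standard normal. Then $t^2=(8+o(1))m$. Put

$$\Delta=\frac{2\log D}{t},\qquad \beta=\frac{4\Delta}{\sqrt m},\qquad \lambda=\frac{t+2\Delta}{\sqrt{1+\beta^2}} .$$

As $m\to\infty$, we have $\beta\to0$ and $\lambda/\sqrt m\to\sqrt8$.

Work in $\mathbb R^m\oplus\mathbb R^M$, with basis $e_1,\dots,e_M$ in the second summand. The dictionary has the *pure* columns $v\in V$ and the *mixed* columns $(e_i+\beta v)/\sqrt{1+\beta^2}$. All have norm one, and for large $m$ there are at most $e^{7m}$ of them.

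Write a residual as $(\zeta,z_1,\dots,z_M)$. Since $V$ is symmetric, its feasibility means

$$\|\zeta\|_V\le\lambda,\qquad |z_i|+\beta\|\zeta\|_V\le t+2\Delta\quad(1\le i\le M). \tag{4.1}$$

Write the standard Gaussian response as $(a,b)$. We use the tail inequality

$$\Pr\{|G|>t+r\}\le e^{-tr}\Pr\{|G|>t\},\qquad r\ge0. \tag{4.2}$$

### B. The LASSO Is Dense

***Lemma 4.1:*** With probability tending to one as $m\to\infty$, every LASSO minimizer has at least $D/2$ nonzero entries.

*[Proof]:* By (4.2), the sum $\sum_i(|b_i|-t)_+$ has mean at most $D/t$ and variance at most $2D/t^2$. Chebyshev's inequality shows that, with probability tending to one,

$$\|a\|\ge0.9\sqrt m,\qquad \#\{i:|b_i|>t\}\ge D/2,\qquad \sum_i(|b_i|-t)_+\le 2D/t. \tag{4.3}$$

Assume (4.3), and put $\theta=t+2\Delta-\beta\|\zeta\|_V$ for the LASSO residual. This residual is the nearest point satisfying (4.1), so $z_i$ is $b_i$ clipped to $[-\theta,\theta]$.

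Suppose that $\theta>t$. Then $\|\zeta\|_V<\sqrt m/2<\lambda$, so no pure column is selected. By (2.1), every selected mixed column involving $e_i$ has a coefficient with the sign of $z_i$. Hence

$$\|a-\zeta\|\le\beta\sum_i|b_i-z_i|\le\frac{2\beta D}{t}=\frac{16D\log D}{t^2\sqrt m}\le\frac{\sqrt m}4 .$$

The last step uses $D\log D\le m^2/10$ and $t^2\ge7m$. It follows that $\|\zeta\|_V\ge(\frac78\cdot0.9-\frac14)\sqrt m>\sqrt m/2$, a contradiction.

Thus $\theta\le t$, and $b_i\ne z_i$ for at least $D/2$ indices. Each column involves at most one $e_i$, which proves the claim. □

### C. A Weighted LASSO Is Sparse

***Lemma 4.2:*** There are data-dependent weights in $(0,1]$ for which every minimizer of (1.1) has at most $1+\xi$ nonzero entries. Here $\xi$ is a nonnegative integer random variable with $\mathbb E\xi\to0$.

*[Proof]:* Let $Z=\#\{i:|b_i|\ge t+\Delta\}$. By (4.2), $\mathbb EZ\le1/D$. We choose a set $I$ of columns whose least squares residual satisfies (4.1) strictly.

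Suppose first that $Z=0$ and $\|a\|\le2\sqrt m$. Let $I$ consist of the pure column nearest to $a/\|a\|$. The residual has $z_i=b_i$ and $\|\zeta\|\le\|a\|/8\le\sqrt m/4$. So $\beta\|\zeta\|_V\le\Delta$, and (4.1) is strict.

Otherwise, take $m$ linearly independent pure columns, and one mixed column for each index counted by $Z$. The residual has $\zeta=0$ and $|z_i|<t+\Delta$ for all $i$, so (4.1) is again strict.

Let $\xi=0$ in the first case and $\xi=m+Z$ in the second. Then

$$\mathbb E\xi\le m(D^{-1}+e^{-m/2})+D^{-1}\to0 .$$

Give weight $\delta$ to $I$ and weight one to all other columns. As $\delta\to0$, the residual of (1.1) restricted to $I$ tends to the least squares residual. For small $\delta$, all constraints outside $I$ therefore hold strictly. By (2.1), this is the residual of the full problem, and every minimizer is supported on $I$. □

## V. PROOFS

We use two standard facts.

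- *Gaussian concentration* [18]. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$. Each of the events $f(g)\ge\mathbb Ef(g)+r$ and $f(g)\le\mathbb Ef(g)-r$ has probability at most $e^{-r^2/2}$.
- *Anderson's inequality* [19]. If $X$ is a centered Gaussian vector, possibly degenerate, and $Q$ is a closed symmetric convex set, then $\Pr\{X\in Q+a\}\le\Pr\{X\in Q\}$ for every $a$.

### A. Proof of Proposition 3.1

We first compare the two quantities in Lemma 2.2(a).

***Lemma 5.1:*** Let $q>0$ and $\ell\ge3+\max\{0,\log(p/q)\}$. For every $p$-slab polyhedron,

$$\mathbb E\exp\left(\tfrac14\|P_{L(g)}g\|^2-\ell K_1(g)\right)\le e^q. \tag{5.1}$$

Moreover, with response $g$, for every $x\ge q$,

$$\Pr\{H_0>12\ell\rho_0+4\sqrt{\ell x}\}\le2e^{-x}. \tag{5.2}$$

*[Proof]:* For a fixed $r$-dimensional space $L$, we have $\mathbb E\exp(\|P_Lg\|^2/4)=2^{r/2}$. At most $\binom pr$ such spaces are spanned by the $v_j$. Summing over them bounds the left side of (5.1) by

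$$(1+\sqrt2e^{-\ell})^p\le\exp(\sqrt2\,pe^{-\ell})\le e^q .$$

By Markov's inequality and Lemma 2.1, with probability at least $1-2e^{-x}$,

$$\|P_{L(g)}g\|^2\le4\ell K_1(g)+8x,\qquad K_1(g)\le3\rho_0H_0+2x .$$

Since $u\in L(g)$, we have $0\le H_0\le\|P_{L(g)}g\|$. Using $\ell\ge3$, we get $H_0^2\le12\ell\rho_0H_0+11\ell x$. Solving this quadratic inequality gives (5.2). □

*Step 1: A differential inequality on a rare event.* Work in $F$, with the $p$-slab polyhedron $\mathcal Q=\mathcal P\cap F$ and a standard Gaussian vector $g_F$. Define $\rho_t$ and $H_t$ for this pair. Let $\mathcal A=\{g_F\in\mathcal Q\}$, so that $\Pr(\mathcal A)\ge e^{-q}$.

Put $W_t=(H_t-12\ell\rho_t)_+$. Applying (5.2) to $e^{-t}\mathcal Q$ gives

$$\Pr\{W_t^2>16\ell x\mid\mathcal A\}\le2e^{q-x},\qquad x\ge q .$$

Integrating this tail, we obtain $\mathbb E[W_t^2\mid\mathcal A]\le16\ell(q+2)\le48\ell q$. Hence $\mathbb E[W_t\mid\mathcal A]\le7\sqrt{\ell q}$ for every $t$.

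Let $r(t)=\mathbb E[\rho_t\mid\mathcal A]$. This function is bounded, because $\rho_t\le\|g_F\|$. On $\mathcal A$ we have $\rho_0=0$, so Lemma 2.2(a) and Fubini's theorem yield

$$r(t)\le\int_0^t\big(12\ell\,r(\tau)+7\sqrt{\ell q}\big)\,d\tau .$$

By Grönwall's inequality,

$$r(t)\le\frac7{12}\sqrt{\frac q\ell}\,\big(e^{12\ell t}-1\big). \tag{5.3}$$

Choose

$$s=\frac{\log\ell}{24\,\ell}. \tag{5.4}$$

Then $e^{12\ell s}=\sqrt\ell$, and $r(s)\le\sqrt q$.

*Step 2: Removing the conditioning.* By Markov's inequality,

$$\Pr\{\rho_s\le2\sqrt q\}\ge\tfrac12e^{-q}\ge e^{-2q}.$$

The distance $\rho_s$ is a 1-Lipschitz function of $g_F$. Gaussian concentration therefore gives $\mathbb E\rho_s\le4\sqrt q$.

Return to $E$ and put $R=\operatorname{dist}(g,e^{-s}\mathcal P)$. Since $\mathcal Q\subset\mathcal P$,

$$R\le\operatorname{dist}(P_Fg,e^{-s}\mathcal Q)+\|P_{F^\perp}g\| .$$

The codimension of $F$ is at most $q$, so $\mathbb ER\le5\sqrt q$. Concentration now gives

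$$\mathbb ER^2\le26q,\qquad \Pr\{R^2>42q\}\le e^{-q}. \tag{5.5}$$

*Step 3: Counting discoveries.* By Lemma 2.2(b), the projection onto $\mathcal P$ satisfies $\langle g,u\rangle\le R^2/s$. Thus (2.4) gives $\mathbb EK_1\le26q/s$. Lemma 2.1 with $x=q$ gives

$$K_1(g)\le126q/s+2q$$

with probability at least $1-2e^{-q}$. Substituting (5.4) proves (3.2). □

### B. Proof of Theorem 3.2

*Proof of Part (a):*

A sparse fit may have arbitrarily large coefficients, so we avoid discretizing them. The next lemma converts sparse feasibility into a large section.

***Lemma 5.2:*** Let $\mathcal P$ be given by (2.2), and let $k$ be an integer with $1\le k\le p$. Let $\mathcal B$ be a fixed family of at most $\binom pk$ matrices of size $p\times(k+1)$. Suppose that

$$\Pr\left\{\exists B\in\mathcal B,\ \exists a\in\mathbb R^{k+1}:\ |\langle v_j,g\rangle-(Ba)_j|\le1\ \ \forall j\right\}\ge\tfrac12e^{-k\ell_k}. \tag{5.6}$$

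Then some subspace $F$ of codimension at most $k+1$ satisfies $\gamma_F(\mathcal P\cap F)\ge e^{-4k\ell_k}$.

*[Proof]:* For an index set $I$, let $F_I=\{z:\langle v_i,z\rangle=0\ \forall i\in I\}$. Let $\alpha$ be the maximum of $\gamma_{F_I}(\mathcal P\cap F_I)$ over $|I|\le k+1$.

Fix $B$, of rank $r$. Only its column space matters, so we may replace it by a $p\times r$ matrix of full column rank. The feasible values of $a$ then form a bounded polyhedron.

If this polyhedron is nonempty, it has a vertex. The vertex is determined by a set $I$ of $r$ linearly independent rows and signs $\sigma_i\in\{\pm1\}$, through

$$(Ba)_i=\langle v_i,g\rangle-\sigma_i,\qquad i\in I. \tag{5.7}$$

When $r=0$, take $I=\varnothing$.

Fix $I$ and the signs. The solution $a$ of (5.7) is a function of $P_{F_I^\perp}g$. Condition on that projection. Feasibility of $a$ now says that the centered Gaussian vector $(\langle v_j,P_{F_I}g\rangle)_{j\le p}$ lies in a fixed translate of $[-1,1]^p$. By Anderson's inequality, this has probability at most $\gamma_{F_I}(\mathcal P\cap F_I)\le\alpha$.

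The number of choices of $B$, $I$ and the signs is at most

$$\binom pk\max_{r\le k+1}2^r\binom pr\le\left(\frac{2ep}k\right)^{3k}\le\tfrac12e^{3k\ell_k}.$$

The union bound and (5.6) give $\alpha\ge e^{-4k\ell_k}$. □

Restrict to the subspace carrying the response, and rescale so that $y=g$. Let $k_*$ be the least integer $k\ge1$ with

$$\Pr\{K_0(g)\le k\}>e^{-k\ell_k}.$$

It exists and is at most $p$, because $K_0\le p$. By minimality and the monotonicity of $k\ell_k$,

$$\Pr\{1\le K_0(g)<k_*\}\le e^{-\ell_1}. \tag{5.8}$$

Apply Lemma 5.2 with $v_j=y_j/\lambda$ and the matrices $\lambda^{-1}[\,0\ \ Y^TY_S]$, where $Y_S$ ranges over the submatrices with $k_*$ columns. The resulting section satisfies the hypotheses of Proposition 3.1 with $\ell=\ell_{k_*}$ and $q=4k_*\ell_{k_*}$. Hence

$$\Pr\{K_1(g)>C\Psi(k_*)\}\le2e^{-q}\le2e^{-\ell_1}. \tag{5.9}$$

Outside the events in (5.8) and (5.9), there are two cases. If $K_0\ge k_*$, then (3.3) follows from the monotonicity of $\Psi$. If $K_0=0$, then $g\in\mathcal P$, and $K_1=0$ almost surely. The total failure probability is at most $3e^{-3}/p<1/(6p)$. □

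*Proof of Part (b):*

Put $m=\lfloor\frac17\log(p/k)\rfloor$, which is as large as needed when $C_0$ is large. Take the orthogonal direct sum of $h=\lceil k/2\rceil$ copies of the dictionary of Section IV. It has at most $p$ columns. Repeat columns to reach exactly $p$; this affects neither Lemma 4.1 nor Lemma 4.2.

Problem (1.1) separates over the copies. Take $m$ large enough that Lemma 4.1 fails with probability at most $1/16$ and that $\mathbb E\xi\le1/8$.

By Markov's inequality, with probability at least $7/8$ the conclusion of Lemma 4.1 holds in at least half of the copies. Every LASSO minimizer then has at least $hD/4\ge c\Psi(k)$ nonzero entries.

The weights of Lemma 4.2 give at most $h+\sum_{i\le h}\xi_i$ nonzero entries. Since $k-h+1\ge h$,

$$\Pr\Big\{h+\sum_{i\le h}\xi_i>k\Big\}\le\frac{h/8}{k-h+1}\le\frac18 .$$

Both conclusions hold together with probability at least $3/4$. □

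### C. Proof of Theorem 3.3

Suppose that (3.4) fails. Let $\chi$ be an independent chi variable with $d$ degrees of freedom. Then $g=\chi x_N$ is standard Gaussian in $\mathcal S$. Put $\theta=\chi/\sqrt d$. The median of a chi-square variable is below its mean, so $\Pr\{\theta\le1\}\ge1/2$.

With probability at least $\frac12e^{-k\ell_k}$, we therefore have both $\theta\le1$ and $K_0(y_N)\le k$. On this event, there are a set $S$ of $k$ indices and coefficients $c_S$ with

$$|\langle y_j,\ \theta x_N+\theta e_N-\theta Y_Sc_S\rangle|\le\lambda\qquad\text{for all }j .$$

This is the system in (5.6), in the space $E=\mathcal S$, with

$$v_j=\frac{P_{\mathcal S}y_j}{\lambda\sqrt d},\qquad B=\lambda^{-1}Y^T[\,e_N\ \ Y_S],\qquad a=(-\theta,\ \theta c_S).$$

Lemma 5.2 gives a section of codimension at most $k+1$ and measure at least $e^{-4k\ell_k}$. Replacing $v_j$ by zero for $j\notin J$ only enlarges this section. The resulting polyhedron is the one that defines $\kappa$.

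Proposition 3.1, with $q=4k\ell_k$ and $\ell=\ell_k$, now gives $\kappa\le C\Psi(k)$. This contradicts the hypothesis and proves (3.4).

Finally, (2.1) shows that every minimizer with $w_j\le1$ has at least $K_0(y_N)$ nonzero entries. This gives (3.5). □

## VI. CONCLUSION

For an isotropic Gaussian response, the largest gap between the LASSO and the sparsest feasible fit has order $\ell_k^2/\log\ell_k$, over all dictionaries. Reweighting can realize this gap and cannot exceed it. This gives a guarantee of many discoveries that remains valid when the weights are computed from the same data. Two questions remain.

I. *Efficient Weight Design:* Is there a polynomial-time weighting rule that comes within a factor $O(\log p)$ of $K_0$ for every dictionary?

II. *Other Response Distributions:* Does a polylogarithmic comparison hold for all isotropic log-concave responses?

## APPENDIX

### A. Proof of Lemma 2.1

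On a cell with $K_1=r$, the map $z+u\mapsto z+2u$ is an affine bijection of the cell onto itself, with determinant $2^r$. Change variables in the Gaussian integral over each cell, and sum over the cells. Since $\|z+2u\|^2-\|z+u\|^2=2\langle z,u\rangle+3\|u\|^2$, we obtain

$$\mathbb E\left[2^{K_1(g)}\exp\left(-\langle z,u\rangle-\tfrac32\|u\|^2\right)\right]=1. \tag{A.1}$$

As $\langle z,u\rangle\ge0$, it follows that $\mathbb E\exp(K_1\log2-\frac32\langle g,u\rangle)\le1$. On the event in (2.5), the exponent exceeds $x$. Markov's inequality completes the proof. □

### B. Proof of Lemma 2.2

Let $h_{\mathcal P}$ be the support function of $\mathcal P$. For $\theta>0$,

$$\operatorname{dist}(y,\theta\mathcal P)=\max_{\|\omega\|\le1}\{\langle y,\omega\rangle-\theta h_{\mathcal P}(\omega)\}. \tag{B.1}$$

This is a finite convex function of $\theta$, hence locally Lipschitz. At $\theta=e^{-t}$, a maximizer is $\omega_t=u_t/\rho_t$, or $\omega_t=0$ if $\rho_t=0$. In both cases $e^{-t}h_{\mathcal P}(\omega_t)=\langle z_t,\omega_t\rangle$. At points of differentiability,

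$$\rho_t'=\langle z_t,\omega_t\rangle\le\langle y,\omega_t\rangle=H_t ,$$

which proves (a).

For (b), use $\omega_0$ in (B.1) at $\theta=e^{-s}$. This gives $\rho_s\ge\rho_0+(1-e^{-s})\langle z_0,\omega_0\rangle$. Both terms are nonnegative, and $2(1-e^{-s})\ge s$ for $s\le1$. Therefore

$$\rho_s^2\ge\rho_0^2+s\langle z_0,u_0\rangle\ge s\langle y,u_0\rangle .\qquad\square$$

### C. Proof of Proposition 3.4

Rescale so that $y=g$. Apply (5.1) with $q=\mu\le p$ and $\ell=3+\log(p/\mu)$. Jensen's inequality gives $\mathbb E\|P_{L(g)}g\|^2\le4(\ell+1)\mu$. By (2.4) and the Cauchy–Schwarz inequality,

$$\mu^2=\big(\mathbb E\langle P_{L(g)}g,u\rangle\big)^2\le4(\ell+1)\mu\,\mathbb E\|u\|^2 .$$

The weighted polyhedron is contained in $\mathcal P$, so its fitted vector $u^w$ satisfies $\|u^w\|\ge\|u\|$. The weights are fixed, so (2.4) applies to it. Thus

$$\mathbb EK_1^w=\mathbb E\langle g,u^w\rangle\ge\mathbb E\|u^w\|^2\ge\frac{\mu}{4(\ell+1)} .\qquad\square$$
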